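# A Sharp Smoothness Threshold for the Auxiliary-Based Independence Test of Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Auxiliary-based Independence Test (AIT) condition of Guo et al. (2024) accepts a candidate instrument $Z$ when a residual $Y-h(X)$ is independent of $Z$. We ask when it detects every direct effect that is not an affine function of the first stage. We consider exogenous instruments with an additive direct effect and a first stage whose support has an accumulation point. The treatment noise has four moments and a zero-free characteristic function, of modulus $e^{-\Psi(s)}$.

Under completeness, the answer changes at $\Psi(s)\asymp s\log s$. If $\Psi(s)\ge cs\log s$ for large $s$, every such direct effect is detected, whatever the confounder. If $\Psi(s)=o(s\log s)$, as for Laplace, logistic and gamma noise, a suitably chosen scalar confounder acting linearly hides a nonlinear direct effect exactly. The resulting bias can be prescribed from a dense class of periodic functions. Without completeness, the critical order $s\log s$ moves to the undetectable side.

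Detection can be slow even with Gaussian noise of variance $\sigma^2$. In the worst case over confounders, a test whose level rests on residual independence alone needs $\exp\{(4/\sigma^2-o(1))\log^2(1/\theta)\}$ observations to detect the direct effect $\theta\sin Z$. For Lipschitz $h$ and bounded second moments, the constant is exact when the instrument's density dominates a multiple of every centered Gaussian density.

## 1. Introduction

An instrumental variable (IV) $Z$ for the effect of a treatment $X$ on an outcome $Y$ must influence $X$ (*relevance*), be independent of the unmeasured confounders (*exogeneity*), and have no direct effect on $Y$ (*exclusion restriction*). With a discrete treatment, these requirements imply inequalities on the observed law (Pearl, 1995; Kédagni and Mourifié, 2020). With a continuous treatment and no further structure, they cannot be tested (Gunsilius, 2021).

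Additive models restore some testability. Chu et al. (2001) introduced *semi-instruments*, whose direct effect on $Y$ is an affine function of their effect on $X$, and gave conditions under which this property is testable. In linear models, non-Gaussianity yields further constraints (Xie et al., 2022; Delbianco, 2026). Independence between the instrument and the outcome residual has also been used for identification and estimation (Dunker et al., 2014; Saengkyongam et al., 2022).

The work closest to ours is Guo et al. (2024), who turned residual independence into a validity criterion, the AIT condition. It is necessary for validity in their additive nonlinear, non-constant effects (ANINCE) model. Their sufficiency theorem assumes that the joint log-density of the residual and the instrument has a nonzero mixed derivative. The extension to IV sets by Guo et al. (2026) makes an assumption of the same kind. For a positive smooth density, this is equivalent to the dependence to be proved, so it leaves open which structural models are detected.

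Guo et al. (2024) suggest an answer for the exclusion restriction. Their Proposition 5(i) shows that semi-instruments pass. The discussion after it states, without proof, that the other direct effects are detected. We show that the truth of this statement depends on the smoothness of the treatment noise. Under the regularity conditions of Section 2, our contributions are as follows.

1. We construct invalid IVs with nonlinear direct effects that satisfy completeness and the AIT condition exactly. They exist whenever $\Psi(s)=o(s\log s)$ (Theorem 1).
2. We prove that this range is sharp. Under completeness and $\Psi(s)\ge cs\log s$ for large $s$, only semi-instruments pass (Theorem 2). At the critical order, completeness cannot be dropped (Proposition 1).
3. For Gaussian noise and a sinusoidal direct effect, we prove a superpolynomial sample-size lower bound for tests of residual independence. We match its leading constant for instruments with heavier than Gaussian tails (Theorem 3).

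Section 2 fixes the model. Section 3 gives the population results, Section 4 treats finite data, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notations

We write $\hat q(s)=\int e^{isx}q(x)\,dx$, and likewise for measures. The Fourier coefficients of a $2\pi$-periodic function $q$ are $q_j=(2\pi)^{-1}\int_{-\pi}^{\pi}q(x)e^{-ijx}dx$. The law of the treatment noise $\varepsilon_X$ is $\mu$, and
$$\Psi(s)=-\log|\hat\mu(s)|.$$
The constant $C$ may change from line to line.

### 2.2 ANINCE Model with a Direct Effect

We use the setting of Proposition 5(i) of Guo et al. (2024):
$$X=g(Z)+\varphi_X(\mathbf U)+\varepsilon_X,\qquad Y=f(X)+d(Z)+\varphi_Y(\mathbf U)+\varepsilon_Y. \tag{1}$$
Here $Z,\mathbf U,\varepsilon_X,\varepsilon_Y$ are independent and the functions are Borel. The variables $T=g(Z)$, $\varphi_X(\mathbf U)$, $\varphi_Y(\mathbf U)$ and $\varepsilon_Y$ are integrable. We write $V=X-T$. The exclusion restriction fails when $d(Z)$ is nonconstant. We call $Z$ a *semi-instrument* if $d(Z)=ag(Z)+b$ almost surely for some constants $a,b$.

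**Assumption 1 (Completeness).** If $\psi(X)$ is integrable and $\mathbb E[\psi(X)\mid Z]=0$, then $\psi(X)=0$ almost surely.

**Assumption 2 (Regular First Stage).** The support of $T$ has an accumulation point in $\mathbb R$. The function $\hat\mu$ has no real zero, and $\mathbb E|\varepsilon_X|^m<\infty$ for a fixed even integer $m\ge4$.

Assumption 1 already forces $\hat\mu$ to be zero-free, as one sees by taking $\psi(x)=\cos sx$ and $\sin sx$.

**Definition 1 (AIT Condition).** The AIT condition holds if, for some Borel $h$, the auxiliary variable $\mathcal A=Y-h(X)$ has mean zero and is independent of $Z$.

Under Assumption 1, this $h$ is the unique solution of $\mathbb E[Y-h(X)\mid Z]=0$, the estimand of Newey and Powell (2003). Definition 1 then agrees with that of Guo et al. (2024), except that we also allow $h=0$.

**Our Goal.** We want to find the noise laws $\mu$ for which the AIT condition holds only for semi-instruments.

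## 3. The Threshold for the AIT Condition

### 3.1 A Motivating Example

Let $\Lambda(x)=1/(1+e^{-x})$ and $\lambda=\Lambda'$. Consider the bivariate density $q(v,e)=\lambda(v)\lambda(e-\Lambda(v))$. Since $|\lambda'|,|\lambda''|\le\lambda\le1/4$,
$$|\partial_v^2q|\le\left(1+\tfrac34+\tfrac1{16}\right)q<2q.$$
Hence $q-\frac14\partial_v^2q$ is a positive density. Draw $(U_1,U_2)$ from it. Let $\varepsilon_X$ have the Laplace density $e^{-2|x|}$, let $Z$ and $\varepsilon_Y$ be standard normal, and set
$$X=Z+U_1+\varepsilon_X,\qquad Y=\Lambda(Z)+U_2+\varepsilon_Y .$$
The treatment has no effect, and the instrument has a nonlinear direct effect.

Because $\hat\mu(s)=(1+s^2/4)^{-1}$, the pair $(V,U_2)$ has density $q$. Thus $\Lambda(V)$ is uniform, and $U_2-\Lambda(V)$ is independent of $V$. Also, $X\ge0$ exactly when $\Lambda(Z)+\Lambda(V)\ge1$. Therefore
$$Y-\mathbf 1\{X\ge0\}=\big[(\Lambda(Z)+\Lambda(V))\bmod 1\big]+\big[U_2-\Lambda(V)\big]+\varepsilon_Y,$$
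which is independent of $Z$. This is the cancellation behind subtractive dithering (Schuchman, 1964).

Completeness holds as well. With $a=e^z$,
$$\mathbb E[\psi(X)\mid Z=z]=a\int_0^\infty\frac{\psi(\log x)}{(a+x)^2}\,dx=a\int_0^\infty se^{-sa}\int_0^\infty e^{-sx}\psi(\log x)\,dx\,ds,$$
and the Laplace transform is injective. So the AIT condition accepts $Z$, and the IV estimand reports a unit jump in the effect of a treatment that does nothing.

### 3.2 Undetectable Invalid IVs below the Threshold

The phenomenon needs neither Laplace noise, nor a jump, nor a second confounder.

**Theorem 1 (Hidden Direct Effects).** Fix $Z$, $g$ and $\mu$ satisfying Assumption 2, with $\Psi(s)=o(s\log s)$ as $s\to\infty$. Fix any period. There are two sets $\mathcal D$ and $\mathcal K$ of nonconstant real-analytic functions with this period, each uniformly dense among the continuous ones, with the following property.

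For every $D\in\mathcal D$, every $k\in\mathcal K$ and all sufficiently small $\theta>0$, there are centered scalar variables $U$ and $\varepsilon_Y$ such that, for every $f$, the model
$$X=g(Z)+U+\varepsilon_X,\qquad Y=f(X)+\theta D(g(Z))+U+\varepsilon_Y \tag{2}$$
satisfies Assumption 1 and the AIT condition, with $h=f-k+\text{const}$. The variables $U$ and $\varepsilon_Y$ have positive smooth densities and finite moments of order $m-2$. The variable $Z$ is not a semi-instrument.

*Proof.* See Appendix A.3. ∎

The shapes of the direct effect and of the bias are chosen separately. By taking a long period, one can make the accepted estimand approximate any continuous curve on a given compact interval, up to an additive constant. This holds for every continuous true effect $f$.

**Remark 1.** The law generated by (2) is also generated by a *valid* instrument with outcome equation $Y=h(X)+\mathcal A$ and an unrestricted first stage. To see this, treat $\mathcal A$ as the confounder and draw $X$ from its conditional law given $(Z,\mathcal A)$. So a test that is valid for all such models has power at most its level against (2), at every sample size.

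**Remark 2.** A test that also uses the additivity of the first stage, as in Chu et al. (2001), has more information. If the law of (2) came from a valid ANINCE model, completeness would make $(\mathcal A,V)$ jointly independent of $Z$. Taking $\mathbb E[\mathcal A\mid Z,V]$ and using analyticity, $k(t+v)+\theta D(t)$ would not depend on $t$. This forces $k''=0$, which is false. Theorem 1 is therefore a limit of the AIT condition, and joint independence escapes these examples.

### 3.3 Necessary and Sufficient Conditions

**Theorem 2 (Detection at and above the Threshold).** Consider model (1) under Assumption 2, and let $\underline\gamma=\liminf_{s\to\infty}\Psi(s)/(s\log s)$. Suppose that either $\underline\gamma=\infty$, or $\underline\gamma>0$ and Assumption 1 holds. Then the AIT condition holds if and only if $Z$ is a semi-instrument.

*Proof.* See Appendix A.4. ∎

No smoothness of $f$, $d$ or $h$ is required, and the confounder may have any dimension. The next result shows that the second case needs completeness.

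**Proposition 1 (The Critical Order without Completeness).** Suppose that Assumption 2 holds and $\Psi(s)=O(s\log s)$. Then some model of the form (2), with $D$ a nonconstant sinusoid and $\theta>0$, satisfies the AIT condition.

*Proof.* See Appendix A.3. ∎

These three results combine as follows.

**Corollary 1 (Sharp Threshold).** Fix $Z$, $g$ and $\mu$ satisfying Assumption 2, and suppose that $\gamma=\lim_{s\to\infty}\Psi(s)/(s\log s)$ exists in $[0,\infty]$.

- Among models (1) satisfying completeness, the AIT condition characterizes semi-instruments if and only if $\gamma>0$.
- Among all models (1), it does so if and only if $\gamma=\infty$.

All three regimes occur, as the table shows.

| Treatment noise | Order of $\Psi(s)$ | $\gamma$ |
|---|---|---|
| Laplace, gamma | $\log s$ | $0$ |
| Logistic, Student with more than 4 degrees of freedom | $s$ | $0$ |
| Pure-jump law with Lévy density $x^{-2}\log(1/\lvert x\rvert)$ on $\lvert x\rvert<1$ | $s\log s$ | $\pi$ |
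| Gaussian | $s^2$ | $\infty$ |

The threshold lies strictly inside the supersmooth class of Fan (1991). It also reverses a familiar pattern: non-Gaussianity helps to test exogeneity in linear models, but here Gaussian noise is the favorable case.

## 4. Limits of the AIT Condition with Finite Data

Let $g(z)=z$ and $\varepsilon_X\sim\mathcal N(0,\sigma^2)$, and let $Z$ have a known density $p_Z$ with finite variance. Among laws with this marginal and with $\mathbb EX^2,\mathbb EY^2\le M$, define two classes:

- $\mathcal P_0$ consists of the laws under which $Y-h(X)$ is independent of $Z$ for some $M$-Lipschitz $h$.
- $\mathcal P_1(\theta)$ consists of the laws of model (1) with this $g$ and $\varepsilon_X$, an $M$-Lipschitz $f$ and $d(z)=\theta\sin z$ that satisfy Assumption 1.

The null class imposes neither completeness nor an additive first stage. By Theorem 2, the classes are disjoint. Let $n^*(\theta)$ be the least number of i.i.d. observations for which some test has worst-case Type I and Type II errors summing to at most $1/2$.

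**Theorem 3 (Sample Complexity under Gaussian Noise).** Let $M$ be sufficiently large in terms of $\sigma$ and $\mathbb EZ^2$. Then
$$\liminf_{\theta\downarrow0}\frac{\log n^*(\theta)}{\log^2(1/\theta)}\ge\frac4{\sigma^2}.$$
If $p_Z$ dominates a positive multiple of the $\mathcal N(0,\tau^2)$ density, then
$$\limsup_{\theta\downarrow0}\frac{\log n^*(\theta)}{\log^2(1/\theta)}\le\frac4{\sigma^2}+\frac4{\tau^2}.$$
In particular, the limit is $4/\sigma^2$ when this domination holds for every $\tau$, as it does for Laplace and logistic instruments.

*Proof.* See Appendix A.5. ∎

In the last case, the smallest amplitude that can be detected uniformly from $n$ observations is
$$\exp\{-(\sigma/2+o(1))\sqrt{\log n}\}.$$
This is larger than every negative power of $n$. No choice of IV estimator, kernel or sample split improves it while keeping the level over $\mathcal P_0$.

## 5. Conclusions

For exogenous instruments with additive direct effects, under Assumptions 1 and 2, the non-degeneracy assumption of Guo et al. (2024) can be replaced by a condition on the treatment noise. If $\Psi(s)\ge cs\log s$ for large $s$, the AIT condition detects all direct effects except those of semi-instruments. This guarantee fails for every noise law in our class with $\Psi(s)=o(s\log s)$.

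Our negative results are worst-case statements, since the confounder is tuned to the direct effect. Two questions remain open. We have not treated laws for which $\Psi(s)/(s\log s)$ has lower limit zero and a positive upper limit. We also do not know whether the threshold changes if the confounders must have exponential tails, as they do in Section 3.1.

## Appendix A. Proofs

We first recall two classical results.

**Theorem 4 (Hörmander, 1990, Theorems 7.3.1 and 2.3.4).** If $q$ is entire and $|q(t)|\le Ce^{\lambda|\operatorname{Im}t|}$, then the Fourier transform of $q|_{\mathbb R}$ is supported in $[-\lambda,\lambda]$. A tempered distribution whose Fourier transform is supported at one point $j$ equals $e^{-ijx}$ times a polynomial.

**Theorem 5 (Wiener's Lemma; Katznelson, 2004, Chapter VIII).** If $q\in L^1(\mathbb R)$ and $\hat q$ has no zero on a compact interval, then some $a\in L^1(\mathbb R)$ satisfies $\hat a\hat q=1$ on that interval.

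Three techniques below have earlier sources. Dominating a signed perturbation by a density with polynomial tails is standard in deconvolution lower bounds (Fan, 1991). Proving completeness by local Fourier division follows Mattner (1992). Bounding the logarithm of a zero-free entire transform goes back to Cramér (1936).

### A.1 A Confounder with Prescribed Fourier Transform

Put $w(x)=(1+x^2)^{-m/2}$. Then $w(x-v)\le w(x)(1+|v|)^m$ and $w*w\le Cw$. For $R\ge1$, let $p_0$ be the density proportional to $w(x/R)$. This is a scaled Student law with odd degrees of freedom. Hence $\hat p_0(s)$ is $e^{-R|s|}$ times a polynomial in $|s|$ with positive coefficients. In particular, $\hat p_0$ is positive, and smooth away from $0$.

Suppose that $\hat K$ is smooth and supported in $[-1,1]$. Integration by parts gives $|K(v+iy)|\le C\|\hat K\|_{C^{m+2}}(1+|v|)^{-m-2}$ for $|y|\le1$. Therefore
$$|(p_0*K)(x+iy)|\le C\|\hat K\|_{C^{m+2}}\,p_0(x),\qquad |y|\le1, \tag{3}$$
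with $C$ depending only on $m$.

**Lemma 1.** Let $0<u_0\le1/8$ and $\Delta=\{u\in\mathbb C:|u|<3u_0\}$. There are $R\ge1$ and $\delta>0$, depending only on $m$ and $u_0$, with the following property. Let $(r_j)_{j\in\mathbb Z}$ be holomorphic on $\Delta$, with $r_0=1$, with $r_{-j}(-u)=\overline{r_j(u)}$ for real $u$, and with
$$\sum_{j\ne0}e^{|j|}\sup_\Delta|r_j|\le\delta. \tag{4}$$
Then there is a centered real-analytic density $p_U$ with $p_0/2\le p_U\le2p_0$ and
$$\hat p_U(j+u)=\hat p_0(u)\,r_j(u),\qquad j\in\mathbb Z,\ u\in[-u_0,u_0]. \tag{5}$$
If Assumption 2 holds and no $r_j$ vanishes on $[-2u_0,2u_0]$, then $X=T+U+\varepsilon_X$ satisfies Assumption 1.

*Proof.* **Step 1: Construction.** Choose smooth even functions $\chi,\zeta$ with values in $[0,1]$ as follows. The function $\chi$ equals $1$ on $[-\frac14,\frac14]$ and is positive exactly on $(-\frac34,\frac34)$. The function $\zeta$ equals $1$ on $[-u_0,u_0]$ and vanishes outside $(-2u_0,2u_0)$.

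Write $r_j(0)=|r_j(0)|e^{i\alpha_j}$, with $|\alpha_j|\le\pi$ and $\alpha_{-j}=-\alpha_j$. Define
$$\hat K_j(u)=\chi(u)\,r_j(u\zeta(u))\,e^{-i\alpha_j(1-\zeta(u))},\qquad p_U(x)=\sum_je^{-ijx}(p_0*K_j)(x).$$
Since $K_{-j}=\overline{K_j}$, the function $p_U$ is real. Cauchy's estimates give $\|\hat K_j\|_{C^{m+2}}\le C\sup_\Delta|r_j|$. By (3) and (4), $p_U$ is holomorphic for $|y|<1$, with $|p_U(x+iy)|\le Cp_0(x)$. On the real line, the terms with $j\ne0$ contribute at most $C\delta p_0$ in absolute value.

For the term $j=0$, we use $\int K_0=1$ and
$$|p_0(x-v)/p_0(x)-1|\le(1+|v|/R)^m-1.$$
These give $|p_0*K_0-p_0|\le p_0/4$ for large $R$. For small $\delta$ we obtain $|p_U-p_0|\le p_0/2$. Moreover,
$$\hat p_U(s)=\sum_j\hat p_0(s-j)\hat K_j(s-j).$$
For $|s-j|\le1/4$, only the $j$th term is present. This proves (5). Since $\hat p_U=\hat p_0$ near $0$, the function $p_U$ has mass one and mean zero.

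**Step 2: No zeros.** Now suppose that no $r_j$ vanishes on $[-2u_0,2u_0]$. For $|s-j|\le1/4$, the single term is nonzero. For $s\in(j+\frac14,j+\frac34)$, there are two terms. Both are positive, because $\zeta$ vanishes at their arguments.

Thus $\hat p_V=\hat p_U\hat\mu$ has no real zero, and it is $C^m$ on $\mathbb R\setminus\mathbb Z$. The moment condition on $\varepsilon_X$ gives $p_V\asymp w$, and $|p_V(x+iy)|\le Cw(x)$ for $|y|<1$.

**Step 3: Completeness.** Let $\psi(X)$ be integrable with $\mathbb E[\psi(X)\mid Z]=0$. The density of $X$ dominates a multiple of $w$, so $\int|\psi|w<\infty$. The function $H(t)=\int\psi(x)p_V(x-t)\,dx$ is real-analytic and vanishes on the support of $T$. Hence $H\equiv0$.

Take $q$ with $\hat q\in C_c^\infty(\mathbb R\setminus\mathbb Z)$. Then $\hat q/\hat p_V$ lies in $C_c^m$, so it equals $\hat a$ for some $a$ with $|a|\le Cw$. We have $q=a*p_V$, and $w*w\le Cw$ justifies Fubini's theorem in
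$$\int\psi q=\int aH=0.$$
So the tempered distribution $\hat\psi$ is supported in $\mathbb Z$.

Fix $j\in\mathbb Z$, and take $b$ with $\hat b\in C_c^\infty((j-1,j+1))$ equal to $1$ near $j$. By Theorem 4, $(\psi*b)(x)=e^{-ijx}Q(x)$ for a polynomial $Q$. This function is integrable against $w$, and
$$e^{-ijt}\int Q(t+v)e^{-ijv}p_V(v)\,dv=(H*b)(t)=0.$$
The integral is a polynomial in $t$. Its leading coefficient is that of $Q$ multiplied by $\hat p_V(-j)\ne0$. Hence $Q=0$. As $j$ was arbitrary, $\hat\psi=0$. ∎

### A.2 The Conditional Law of the Auxiliary Variable

We work with period $2\pi$. Let $\omega_j=e^{-|j|}/(1+j^2)$. Then $\omega_j\ge e^{-2|j|}$ and $\sum_l\omega_l\omega_{j-l}\le C\omega_j$.

Let $\mathcal K$ consist of the real continuous periodic $k$ for which $|k_j|/\omega_j$ is bounded above and away from zero over $j\ne0$. These functions are nonconstant and real-analytic. They are dense, since one can add a suitable small multiple of $\sum_j\omega_je^{ijx}$ to any trigonometric polynomial.

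Fix $k\in\mathcal K$, and let $c_j(u)$ be the Fourier coefficients of $e^{iuk}$. Induction gives $|(k^n)_j|\le C^n\omega_j$. Hence
$$c_j(u)=iuk_j+O(|u|^2\omega_j),$$
uniformly in $j\ne0$ and $|u|\le1$. We can therefore fix $u_0\le1/8$ so that, on $\Delta$, all $c_j$ are uniformly bounded and $|c_j(u)/u|\ge\omega_j/C$ for $j\ne0$.

Let $D$ be real and periodic with absolutely summable Fourier coefficients, and let $\theta\|D\|_\infty\le1$. Let $b_j(v)$ be the Fourier coefficients of $e^{-ivD}$. On $\Delta$ we have $|b_0(\theta u)-1|\le e^{3/8}-1<1/2$. Define
$$r_j(u)=\frac{c_0(u)\,b_j(\theta u)}{b_0(\theta u)\,c_j(u)\,\hat\mu(j)}. \tag{6}$$
The singularity at $u=0$ is removable. Also $r_0=1$, and the symmetry required in Lemma 1 holds.

For $y\ge0$, put $N(y)=\sum_l|D_l|e^{|l|y}$. This weighted norm is submultiplicative, so $|(D^n)_j|\le e^{-|j|y}N(y)^n$. Summing the exponential series gives $|b_j(v)/v|\le N(y)e^{|v|N(y)-|j|y}$ for $j\ne0$. Consequently,
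$$\sup_\Delta|r_j|\le C\theta N(y)\exp\{\Psi(j)+2|j|-|j|y+\theta N(y)\},\qquad j\ne0, \tag{7}$$
where $C$ depends only on $k$.

Give $\varepsilon_Y$ an even positive Schwartz density whose characteristic function $\nu$ is supported in $[-u_0,u_0]$. To obtain one, square a real even Schwartz function with spectrum in $[-u_0/2,u_0/2]$, convolve with a Gaussian density, and normalize.

Let $U$ be obtained from any family $(r_j^*)$ that meets the hypotheses of Lemma 1. In model (2), the conditional law of $Y-f(X)+k(X)$ given $Z=z$ is the law of
$$\mathcal A_t=k(t+U+\varepsilon_X)+\theta D(t)+U+\varepsilon_Y,\qquad t=g(z).$$
Its characteristic function vanishes for $|u|>u_0$. For $|u|\le u_0$, expanding $e^{iuk}$ gives
$$\mathbb Ee^{iu\mathcal A_t}=\nu(u)e^{iu\theta D(t)}\sum_jc_j(u)\,\hat\mu(j)\,\hat p_U(j+u)\,e^{ijt}.$$
Now insert (5), (6) and $\sum_jb_j(\theta u)e^{ijt}=e^{-iu\theta D(t)}$. The result is
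$$\mathbb Ee^{iu\mathcal A_t}=\nu(u)\hat p_0(u)\left\{\frac{c_0(u)}{b_0(\theta u)}+e_t(u)\right\}, \tag{8}$$
where
$$e_t(u)=e^{iu\theta D(t)}\sum_{j\ne0}c_j(u)\,\hat\mu(j)\,\big(r_j^*(u)-r_j(u)\big)\,e^{ijt}.$$
If we may take $r_j^*=r_j$, then (8) does not depend on $t$, and the AIT condition holds after centering.

### A.3 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Multiplying $X$ and $Y$ by $\lambda>0$ preserves the form of (2) and replaces $\Psi(s)$ by $\Psi(\lambda s)$. We may therefore assume that the period is $2\pi$.

**Step 1: Exact independence.** For $j\ge1$, put $y_j=5+\Psi(j)/j$. By hypothesis, $y_j=o(\log j)$. Hence
$$W_l=\sup_{j\ge1}j^{-1}e^{|l|y_j}<\infty\qquad\text{for every }l\in\mathbb Z.$$
Let $\mathcal B$ be the Banach space of real periodic functions with $\|D\|=\sum_l|D_l|W_l<\infty$. It contains the trigonometric polynomials. Since $W_l\ge e^{5|l|}$, its elements are real-analytic and satisfy $\|D\|_\infty\le\|D\|$.

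For $D\in\mathcal B$, we have $N(y_j)\le j\|D\|$. If $\theta\|D\|\le1$, then (7) with $y=y_{|j|}$ yields
$$\sup_\Delta|r_j|\le C\theta\|D\|\,|j|\,e^{-2|j|}.$$
So (4) holds for small $\theta$. Taking $r_j^*=r_j$ in (8) gives the AIT condition with $h=f-k+\text{const}$. The moments of $U$ follow from $p_U\le2p_0$.

**Step 2: Completeness for a dense set of $D$.** Write $\beta_j(v,D)=b_j(v)/v$ for $j\ne0$, with $\beta_j(0,D)=-iD_j$. Let $\mathcal D$ consist of those $D\in\mathcal B$ for which all the $\beta_j(\cdot,D)$ are zero-free on a common real neighborhood of $0$.

Shrinking $u_0$ at the outset, we may assume that $c_0$ has no zero on $\Delta$. Then, for $D\in\mathcal D$ and small $\theta$, no $r_j$ vanishes on $[-2u_0,2u_0]$. Lemma 1 gives Assumption 1.

It remains to show that $\mathcal D$ is dense. Fix $L>0$ and put $v_0=1/(4L)$. Within the open ball $\{\|D\|<L\}$, let $O_j$ be the set where $\beta_j(\cdot,D)$ has no zero on $[-v_0,v_0]$. This set is open.

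To see that $O_j$ is dense, perturb $D$ to $D^a=D+ae^{ijx}+\bar ae^{-ijx}$, with $a\in\mathbb C$ small enough to stay in the ball. The real derivative of $a\mapsto\beta_j(v,D^a)$ is
$$\dot a\longmapsto-i\big(b_0\,\dot a+b_{2j}\,\overline{\dot a}\big),$$
where $b_0$ and $b_{2j}$ are Fourier coefficients of $e^{-ivD^a}$. For real $|v|<2v_0$, we have $|e^{-ivD^a}-1|<1/2$. Thus $|b_0|>1/2>|b_{2j}|$, and the derivative is invertible.

The zero set of $(v,a)\mapsto\beta_j(v,D^a)$ is therefore a one-dimensional smooth manifold. Its projection onto the $a$-plane has measure zero, so $O_j$ is dense. By Baire's theorem, $\bigcap_{j\ne0}O_j\subset\mathcal D$ is dense in the ball. As $L$ was arbitrary, $\mathcal D$ is dense in $\mathcal B$, and hence uniformly dense.

Finally, each $D\in\mathcal D$ is periodic, analytic and nonconstant. It cannot agree with an affine function on a set with an accumulation point. So $Z$ is not a semi-instrument. ∎

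*Proof of Proposition 1.* Rescale with $\lambda$ so small that $\Psi(j)\le\frac12j\log j$ for large $j$. Then $W_1<\infty$. For $D=\sin$, we have $N(y_j)=e^{y_j}\le jW_1$. Step 1 above applies with $W_1$ in place of $\|D\|$. ∎

### A.4 Proof of Theorem 2

Write $S=\varphi_X(\mathbf U)$ and $\mathcal E=\varphi_Y(\mathbf U)+\varepsilon_Y$. If $d(Z)=ag(Z)+b$, then $Y-f(X)-aX=\mathcal E-aV+b$ is independent of $Z$. This direction is Proposition 5(i) of Guo et al. (2024).

For the converse, suppose that the AIT condition holds, and put $k=f-h$.

**Step 1: The noise density is entire.** Fix $0<c<\underline\gamma/4$. If $|q|\le\eta\le1$ and $|q''|\le C$ on $[s,s+1]$, Taylor's formula with step $\sqrt\eta$ gives $|q'(s)|\le(2+C)\sqrt\eta$. The first three derivatives of $\hat\mu$ are bounded, so we may apply this to $\hat\mu$ and then to $\hat\mu'$. We obtain
$$|\hat\mu(s)|+|\hat\mu'(s)|+|\hat\mu''(s)|\le Ce^{-c|s|\log(1+|s|)}.$$
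Note that $\sup_{s>0}\{s(y+1)-cs\log s\}=ce^{(y+1)/c-1}$. Fourier inversion and two integrations by parts now show that $\mu$ has an entire density $p$ satisfying
$$|p(x+iy)|\le\frac{B(|y|)}{\pi(1+x^2)},\qquad B(y)=\exp(Ce^{y/c}). \tag{9}$$

**Step 2: The direct effect is an entire function of $T$.** For real $u$, define
$$G_u(x)=\mathbb Ee^{iu(k(x+S)+\mathcal E)},\qquad F_u(t)=\int G_u(x)\,p(x-t)\,dx. \tag{10}$$
We have $|G_u|\le1$. By (9), $F_u(t)$ is entire in $t$, jointly continuous in $(u,t)$, and bounded by $B(|\operatorname{Im}t|)$.

Let $\phi$ be the characteristic function of $\mathcal A$. By independence and continuity in $u$, there is a set $\mathcal Z_0$ of full probability such that
$$e^{iud(z)}F_u(g(z))=\phi(u)\qquad\text{for all }z\in\mathcal Z_0,\ u\in\mathbb R. \tag{11}$$
The set $g(\mathcal Z_0)$ has an accumulation point. The identity theorem therefore gives
$$F_u(t)\,\overline{F_u(\bar t)}=|\phi(u)|^2\qquad\text{for all }t\in\mathbb C.$$

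Choose $u_1>0$ such that $\phi$ has no zero on $[0,u_1]$. Then $F_u(t)/\phi(u)$ has a continuous logarithm $L(u,t)$ on $[0,u_1]\times\mathbb C$, entire in $t$, with $L(0,\cdot)=0$. By (11), the function $u\mapsto L(u,g(z))+iud(z)$ takes values in $2\pi i\mathbb Z$. It is continuous and starts at zero, so it vanishes.

Put $D=iL(u_1,\cdot)/u_1$. This function is entire and real on $\mathbb R$, and
$$d(Z)=D(T)\ \text{almost surely},\qquad F_{u_1}=\phi(u_1)e^{-iu_1D}.$$

**Step 3: $D'$ has bounded spectrum.** Let $I(y)=\sup_{|\operatorname{Im}t|\le y}|\operatorname{Im}D(t)|$. Since $D(\bar t)=\overline{D(t)}$,
$$\sup_{|\operatorname{Im}t|\le y}|F_{u_1}(t)|=|\phi(u_1)|\,e^{u_1I(y)}. \tag{12}$$
Thus $I(y)\le Ce^{y/c}$. The gradient estimate for the harmonic function $\operatorname{Im}D$ gives $|D'(t)|\le CI(|\operatorname{Im}t|+1)$. In particular, $D'$ is bounded on horizontal strips.

By Theorem 4, any bound $I(y)=O(e^{\lambda y})$ confines the spectrum of $D'$ to $[-\lambda,\lambda]$. If such a bound holds for every $\lambda>0$, then $D'$ is a bounded polynomial on $\mathbb R$, and $D$ is affine. This settles the case $\underline\gamma=\infty$, where $c$ is arbitrary.

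**Step 4: Completeness makes the bias entire.** Now suppose that Assumption 1 holds. Then $\hat p_V$ has no real zero. By Theorem 5, there is $a\in L^1$ with $\hat a\hat p_V=1$ on $[-1-1/c,\,1+1/c]$. Taking its real part, we may assume that $a$ is real.

The bounded function $D'$ has spectrum in $[-1/c,1/c]$, so $\int D'(t+x)(a*p_V)(x)\,dx=D'(t)$. Define
$$k_0(t)=-\int\{D(t+v)-D(v)\}\,a(v)\,dv.$$
This function is entire, and it is real and Lipschitz on $\mathbb R$. It satisfies
$$|\operatorname{Im}k_0(t)|\le\|a\|_1I(|\operatorname{Im}t|),\qquad \frac{d}{dt}\mathbb Ek_0(t+V)=-D'(t).$$

Both $k_0(X)$ and $k(X)=\mathcal A-D(T)-\mathcal E$ are integrable. Their conditional means given $Z$ equal $-D(T)$ up to constants. By completeness, $k(X)-k_0(X)$ is almost surely constant.

By (9), the density of $X$ is real-analytic, so it is positive almost everywhere. Hence $k=k_0+\text{const}$ Lebesgue almost everywhere. Replacing $k$ by this version does not change $F_u$.

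**Step 5: The growth rate is zero.** The function $G_{u_1}$ in (10) is now entire, with
$$|G_{u_1}(t)|\le\exp\{u_1\|a\|_1I(|\operatorname{Im}t|)\}.$$
For all $t_1,t_2\in\mathbb C$,
$$F_{u_1}(t_1+t_2)=\int G_{u_1}(x+t_1)\,p(x-t_2)\,dx,$$
because both sides are entire and agree for real arguments. Take $|\operatorname{Im}t_1|\le y$ and $|\operatorname{Im}t_2|\le b$. By (9) and (12),
$$I(y+b)\le\|a\|_1I(y)+C_b\qquad\text{for all }y\ge0,\ b>0,$$
where $C_b$ does not depend on $y$. Iteration gives $I(nb)\le C_b(1+\|a\|_1)^n$. Thus $I(y)=O(e^{\lambda y})$ with $\lambda=b^{-1}\log(1+\|a\|_1)$.

The function $a$ does not depend on $b$, so $\lambda$ can be made arbitrarily small. By Step 3, $D$ is affine. ∎

### A.5 Proof of Theorem 3

Put $\ell=\log(1/\theta)$ and fix $\epsilon\in(0,1)$. All constants are independent of $\theta$, and $\theta$ is small.

**Lower bound.** Use Appendix A.2 with $m=4$, $f(x)=x$, a fixed $k\in\mathcal K$ and $D=\sin$. Here $N(y)=e^y$, so (7) with $y=\ell$ gives
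$$\sup_\Delta|r_j|\le C\exp\{\sigma^2j^2/2-(\ell-2)|j|\}. \tag{13}$$
Let $J=\lfloor2(1-\epsilon)\ell/\sigma^2\rfloor$. For $0<|j|\le J$, the right side is at most $Ce^{-(\epsilon\ell-2)|j|}$.

Set $r_0^*=1$. For $j\ne0$, set
$$r_j^*=r_j\mathbf 1\{|j|\le J\}+\eta_j,$$
where the constants $\eta_j$ satisfy $\eta_{-j}=\overline{\eta_j}$ and $|\eta_j|\le\theta^Je^{-2|j|}$. A smooth curve has planar measure zero, so we can choose them such that no $r_j^*$ vanishes on $[-2u_0,2u_0]$.

Condition (4) holds for small $\theta$. Lemma 1 then yields a model (2) satisfying Assumption 1. Its second moments are bounded uniformly in $\theta$, so its law $P$ lies in $\mathcal P_1(\theta)$ for large $M$.

Put $\eta=(e^2\theta)^J$. Since $\hat\mu(j)=e^{-\sigma^2j^2/2}$, the bound (13) gives $\sup_\Delta|e_t|\le C\eta$ for all real $t$. Cauchy's estimates give $\|\nu e_t\|_{C^{m+2}}\le C\eta$. If $q_t$ is the density of $\mathcal A_t$, then (8) and (3) imply
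$$|q_t-q_0|\le C\eta\,p_0.$$
The variable $\mathcal A_t-U-\varepsilon_Y$ is a function of $(U,\varepsilon_X)$ bounded by a constant $C_1$. Therefore
$$q_t(x)\ge\mathbb P(|U-x|\le1)\min_{|v|\le C_1+1}p_{\varepsilon_Y}(v)\ge p_0(x)/C.$$

Let $h=f-k$ and $\mathcal A=Y-h(X)$. Define a probability law $Q$ by
$$\frac{dQ}{dP}=\frac{q_0(\mathcal A)}{q_Z(\mathcal A)}.$$
This ratio is $1+O(\eta)$ uniformly. Under $Q$, the instrument has density $p_Z$, and $\mathcal A$ is independent of it. The function $h$ is Lipschitz, and the second moments are at most doubled. Hence $Q\in\mathcal P_0$ for large $M$.

A test with total error at most $1/2$ requires $\mathrm{TV}(Q^n,P^n)\ge1/2$, and thus
$$1\le\chi^2(Q^n\|P^n)\le(1+C\eta^2)^n-1.$$
It follows that
$$\log n\ge2J(\ell-2)-C=\big(4(1-\epsilon)/\sigma^2-o(1)\big)\ell^2.$$
Letting $\epsilon\downarrow0$ proves the lower bound.

**Upper bound.** Let $\phi_\tau$ denote the $\mathcal N(0,\tau^2)$ density. Set
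$$\kappa=\sigma^{-2}+\tau^{-2},\qquad J=\lceil2(1+\epsilon)\kappa\ell\rceil,\qquad u=\frac1{2(1+M)\sqrt M}.$$
Let $\mathcal H$ be the class of $M$-Lipschitz functions with $h(0)=0$. For $h\in\mathcal H$, we have $\mathbb E|Y-h(X)|\le(1+M)\sqrt M$. Hence $|\mathbb Ee^{iu(Y-h(X))}|\ge1/2$.

Define the bounded weight and the covariance
$$\xi(z)=e^{iJz-iu\theta\sin z}\frac{\phi_\tau(z)}{p_Z(z)},\qquad \xi_0=\mathbb E\xi(Z),\qquad\Gamma(h)=\mathbb E\big[e^{iu(Y-h(X))}(\xi(Z)-\xi_0)\big].$$
Under $\mathcal P_0$, we have $\Gamma(h)=0$ for some $h\in\mathcal H$.

In terms of the Bessel functions $\mathsf J_j$,
$$\xi_0=\sum_{j\in\mathbb Z}\mathsf J_j(u\theta)\,e^{-\tau^2(J-j)^2/2}.$$
For $j\ge0$ and $0<x\le1$, the power series gives $|\mathsf J_{-j}(x)|=\mathsf J_j(x)\ge\frac12(x/2)^j/j!$. Each pair of terms $\pm j$ therefore has a nonnegative sum. Keeping only the pair $\pm J$, we get
$$\xi_0\ge(1-e^{-2\tau^2J^2})\,\mathsf J_J(u\theta)\ge e^{-(1+o(1))J\ell}.$$

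Under $\mathcal P_1(\theta)$, use (10) with $k=f-h$. For every $h\in\mathcal H$,
$$\big|\mathbb E[e^{iu(Y-h(X))}\xi(Z)]\big|=\left|\int G_u(x)\int\phi_\sigma(x-z)\phi_\tau(z)e^{iJz}\,dz\,dx\right|\le e^{-J^2/(2\kappa)}.$$
Here we used that the inner integral has modulus $e^{-J^2/(2\kappa)}\phi_{\sqrt{\sigma^2+\tau^2}}(x)$. Since $e^{-J^2/(2\kappa)}\le e^{-(1+\epsilon)J\ell}\le\xi_0/4$, we conclude that
$$\inf_{h\in\mathcal H}|\Gamma(h)|\ge\xi_0/4.$$

Let $\hat\Gamma(h)$ be the sample average corresponding to $\Gamma(h)$. The function $q=e^{-iuh}$ satisfies $|q|,|q'|\le1$, and
$$q(X)=\sum_{j\in\mathbb Z}\Big[q(j)\mathbf 1\{j\le X<j+1\}+\int_j^{j+1}q'(s)\mathbf 1\{s\le X<j+1\}\,ds\Big].$$
For $s\in[j,j+1]$, the variable $e^{iuY}(\xi(Z)-\xi_0)\mathbf 1\{s\le X<j+1\}$ does not involve $h$. Its variance is at most $C\,\mathbb P(j\le X<j+1)$. Hence, uniformly over both classes,
$$\mathbb E\sup_{h\in\mathcal H}|\hat\Gamma(h)-\Gamma(h)|\le\frac C{\sqrt n}\sum_j\mathbb P(j\le X<j+1)^{1/2}\le\frac C{\sqrt n}.$$
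The last step uses the Cauchy–Schwarz inequality and $\mathbb EX^2\le M$.

Reject when $\inf_{h\in\mathcal H}|\hat\Gamma(h)|>\xi_0/8$. By Markov's inequality, each error is at most $C/(\xi_0\sqrt n)$. Thus $n^*(\theta)\le C\xi_0^{-2}$, and
$$\log n^*(\theta)\le\big(4(1+\epsilon)\kappa+o(1)\big)\ell^2.$$
Letting $\epsilon\downarrow0$ finishes the proof. ∎

## References

Chu, T., Scheines, R., and Spirtes, P. (2001). Semi-instrumental variables: a test for instrument admissibility. *UAI*, 83–90.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 405–414.

Delbianco, F. (2026). Testing the exclusion restriction with a single instrument: identification through fourth-order cumulants under latent confounding. arXiv:2603.13505.

Dunker, F., Florens, J.-P., Hohage, T., Johannes, J., and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics*, 178, 444–455.

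Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1257–1272.

Gunsilius, F. F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*, 108, 989–995.

Guo, X., Li, Z., Huang, B., Zeng, Y., Geng, Z., and Xie, F. (2024). Testability of instrumental variables in additive nonlinear, non-constant effects models. arXiv:2411.12184.

Guo, X., Xie, F., Tang, B., et al. (2026). Testing the validity of instrumental variable sets in causal additive models with non-constant effects. arXiv:2608.19771.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press.

Kédagni, D., and Mourifié, I. (2020). Generalized instrumental inequalities: testing the instrumental variable independence assumption. *Biometrika*, 107, 661–675.

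Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. *Probability Theory and Related Fields*, 92, 137–149.

Newey, W. K., and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 1565–1578.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*, 435–443.

Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. *ICML*. arXiv:2202.01864.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12, 162–165.

Xie, F., He, Y., Geng, Z., Chen, Z., Hou, R., and Zhang, K. (2022). Testability of instrumental variables in linear non-Gaussian acyclic causal models. *Entropy*, 24, 512.
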